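# Rationing in the Dark: Best Arm Identification with Few Looks at the Resource Meter

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Arm Identification with Resource Constraints (BAIwRC), an agent observes the resources consumed by every pull of its $K$ arms. The SH-RR algorithm of Li and Cheung uses much less information: it only needs to know when each of its $\lceil\log_2K\rceil$ rations runs out. We ask how many such signals are necessary. Suppose the agent receives $s$ signals about consumption, the last being the exhaustion of the budget. If the signals are *alarms*, which ring at consumption levels that the agent chooses, the optimal loss in the error exponent is $\Theta(K^{1/(2s)})$ for every fixed $s$. If they are *readings* of the total consumption, taken at times that the agent chooses, it is $\Theta(K^{1/(2s-1)})$ for every fixed $s\ge2$. Both rates improve polynomially on the $K^{1/s}$ given by one elimination round per ration. In both models, $\Theta(\log K)$ signals are necessary and sufficient to match SH-RR up to a constant factor.

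## 1 Introduction

Best arm identification (BAI) asks for the alternative with the highest mean reward, on the basis of sequential experiments. Li and Cheung (2024, 2026) study BAI when each pull consumes unknown, arm-dependent amounts of limited resources. They define a quantity $\gamma(Q)$ that compares the budgets of an instance $Q$ with its difficulty. Their algorithm SH-RR has an error exponent of order at least $\gamma(Q)/\log K$. In their experiments, it is competitive with, and often better than, anytime baselines that ignore consumption.

Their model reports the consumption of every pull. In practice, consumption can be harder to observe than rewards.

- *Cloud experiments.* Scores arrive at once, while spending is tracked through a few budget alerts on a shared account.
- *Laboratory screening.* Assays draw on common reagents, and measuring what remains requires a stock count.
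- *Field devices.* A sensor that compares its settings may see only a battery indicator with a few bars.

SH-RR is already suited to such settings, since it consults consumption only to decide when a phase ends. The baselines consult it only when the budget is gone. What is the best error exponent between these two extremes?

### 1.1 Main Contributions

We say that a strategy has *overhead* $\kappa$ if it guarantees the exponent $\gamma(Q)/\kappa$. We allow $s-1$ signals before the final cut-off.

First, we attain overhead $O(sK^{1/(2s)})$ with alarms, by fitting two elimination rounds into each ration. This holds for any number of resources and for random consumption correlated with the rewards.

Second, we attain overhead $O(sK^{1/(2s-1)})$ with readings, under deterministic consumption. Here the agent must price a round before it knows which arms deserve to be in it. We show that a provisional ranking suffices if a few rejected arms are later readmitted.

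Third, we prove that both powers of $K$ are optimal. The resulting overheads are as follows, up to constants.

| Signals before the cut-off | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| One round per ration (upper bound) | $K$ | $K^{1/2}$ | $K^{1/3}$ | $K^{1/4}$ |
| Readings (optimal) | $K^{1/2}$ | $K^{1/3}$ | $K^{1/5}$ | $K^{1/7}$ |
| Alarms (optimal) | $K^{1/2}$ | $K^{1/4}$ | $K^{1/6}$ | $K^{1/8}$ |

When $s$ grows with $K$, up to $(\ln K)/6$, our bounds differ by at most $O(\sqrt{\log K})$. For alarms we close this gap in a variant where prices can drop below their nominal values.

Section 2 reviews related work, and Section 3 states the model. Section 4 presents the algorithms, Section 5 their guarantees, and Section 6 the lower bounds. Complete proofs are in the appendices.

## 2 Literature Review

Successive Rejects (Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) have overhead $O(\log K)$ under unit costs. Carpentier and Locatelli (2016) show that this order is necessary. The closest work to ours is Li and Cheung (2024, 2026), whose model and complexity term we adopt. Nouli et al. (2026) use unequal rations under a regret budget, and keep $\lceil\log_2K\rceil$ phases. Kanarios et al. (2024) study costs at fixed confidence. All of these cost-aware works observe the cost of every pull.

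Anytime BAI removes the knowledge of the horizon. The doubling trick for Sequential Halving appears in Jamieson and Talwalkar (2016) and Zhao et al. (2023), and we use it inside each ration. More recent anytime methods are due to Komiyama et al. (2025) and Balagopalan et al. (2026). Their guarantees count pulls, so only one number is hidden from the agent. In our setting a whole cost vector is hidden.

Batched BAI limits how often the agent can react to *rewards* (Agarwal et al., 2017; Tuynman and Degenne, 2025). We leave reward feedback unrestricted and limit feedback on *consumption*. We know of no earlier trade-off between the number of consumption signals and the error exponent.

Our lower bounds borrow four tools.

- Raising an under-sampled arm is the method of Carpentier and Locatelli (2016).
- Fixing a typical allocation under a reference instance follows Komiyama et al. (2022).
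- Perturbing an input within the kernel of the measurements is standard in information-based complexity (Traub et al., 1988).
- The maximal-determinant argument is that of Auerbach bases and barycentric spanners (Awerbuch and Kleinberg, 2008).

**Notation.** We write $[K]=\{1,\dots,K\}$. The "top $m$" arms of a set with fewer than $m$ elements are the whole set. Ties are broken arbitrarily.

## 3 Problem Formulation

There are $K\ge2$ arms and $L$ resources, with known budgets $C_\ell$. A pull of arm $k$ yields a 1-sub-Gaussian reward with mean $r_k\in[0,1]$. It consumes $D_{\ell,k}\in[0,1]$ units of resource $\ell$, with mean $d_{\ell,k}>0$. We assume $|D_{\ell,k}-d_{\ell,k}|\le b_\ell$ and $\mathrm{Var}(D_{\ell,k})\le\sigma_\ell^2$.

The reward and consumptions of a single pull may be dependent. Each arm has its own i.i.d. sequence of outcomes, independent of the other arms. We write $\hat r_k(n)$ for the mean of the first $n$ rewards of arm $k$, with $\hat r_k(0)=0$.

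Outside the lower bounds, we index the arms so that $r_1>r_2\ge\dots\ge r_K$, and put $\Delta_k=r_1-r_k$. The effective consumption of Li and Cheung (2026) is
$$f_{\ell,k}=d_{\ell,k}+g_\ell,\qquad g_\ell=\frac{4b_\ell}{\ln(1+4b_\ell^2/\sigma_\ell^2)},$$
with $g_\ell=0$ under deterministic consumption. For real $x\ge0$, let
$$F_\ell(x)=\max\Big\{\sum_kp_kf_{\ell,k}:\ p\in[0,1]^K,\ \sum_kp_k\le x\Big\}.$$
For $k\in[K]$, $F_\ell(k)$ is the sum of the $k$ largest effective consumptions. Their complexity terms are
$$H_\ell=\max_{2\le k\le K}\frac{F_\ell(k)}{\Delta_k^2},\qquad \gamma=\gamma(Q)=\min_\ell\frac{C_\ell}{H_\ell}.$$

**Dynamics.** The agent may randomize, and it sees every reward. It does not see the cumulative consumption $I_\ell(t)$ after $t$ pulls. The run is *cut off* as soon as $I_\ell(t)>C_\ell-1$ for some $\ell$, and the agent then outputs an arm $\psi$. No budget is exceeded, since a pull consumes at most one unit. Stopping earlier brings no advantage. We consider two kinds of feedback.

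- *Alarms.* The run has at most $s$ phases. At the start of each, the agent chooses thresholds $B_\ell\in[0,C_\ell-1]$, using everything it has seen. The phase ends as soon as $I_\ell(t)>B_\ell$ for some $\ell$, and the agent is told that it has ended. In phase $s$, $B_\ell=C_\ell-1$.
- *Readings.* At up to $s-1$ adaptively chosen times, the agent is told $(I_\ell(t))_{\ell\in[L]}$ exactly.

SH-RR is an alarm strategy with $s=\lceil\log_2K\rceil$. Its threshold in the $q$-th phase is $qC_\ell/s-1$.

**Objective.** Fix $K$, $L$ and $s$. An overhead $\kappa$ is *attainable* if there are a strategy and a number $\gamma_0$ such that
$$\Pr_Q(\text{fail BAI})\le\exp(-\gamma(Q)/\kappa)$$
for every deterministic-consumption instance with $\gamma(Q)\ge\gamma_0$ and $\min_\ell C_\ell\ge\gamma_0$. Let $\kappa_s^{\rm A}(K)$ and $\kappa_s^{\rm R}(K)$ be the infima of the attainable overheads with alarms and with readings. Our bounds on them do not depend on $L$.

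## 4 Algorithms

Both algorithms use the following subroutine, which runs until it is interrupted.

> **Subroutine DR$(S,u,\rho)$ (Double Rounds).** The input is an arm set $S$ and reals $u,\rho$ with $|S|\le u$ and $1\le\rho\le\sqrt u$.
>
> For epochs $a=1,2,4,\dots$:
> 1. Pull each arm of $S$ until it has at least $\lfloor a/\rho\rfloor$ samples. Let $P$ be the top $\lfloor u/\rho\rfloor$ arms of $S$ by $\hat r(\lfloor a/\rho\rfloor)$.
> 2. Pull each arm of $P$ until it has at least $a$ samples. Select the top $\lfloor u/\rho^2\rfloor$ arms of $P$ by $\hat r(a)$.
>
> When interrupted, return the selection of the last completed epoch. If there is none, return any $\min\{|S|,\lfloor u/\rho^2\rfloor\}$ arms of $S$.

> **Algorithm 1 (alarms).** Set $\rho=K^{1/(2s)}$ and $S=[K]$. For $q=1,\dots,s$:
> 1. Set the thresholds $B_\ell=qC_\ell/s-1$.
> 2. Run DR$(S,\rho^{2(s-q+1)},\rho)$ until the phase ends, and replace $S$ by its output.
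>
> Output the remaining arm.

With readings, nothing interrupts a phase that turns out to be expensive. The next algorithm therefore fixes a *bundle* of pulls, prices it, and repeats it.

> **Algorithm 2 (readings, $s\ge2$).** Set $\rho=\lceil K^{1/(2s-1)}\rceil$, $M_q=\rho^{2(s-q)+1}$, $P_1=[K]$ and $W_1=\emptyset$. For $q=1,\dots,s-1$:
> 1. A bundle consists of $\rho$ pulls of each arm of $P_q$ and one pull of each arm of $W_q$. Pull one bundle and take a reading, to obtain its price $p_{\ell,q}$ in each resource.
> 2. Repeat until $n_q=\max\{1,\lfloor\min_\ell C_\ell/(sp_{\ell,q})\rfloor\}$ bundles have been pulled.
> 3. Let $E_q$ be the top $\rho$ arms of $W_q$ by $\hat r(n_q)$.
> 4. Rank $P_q$ by $\hat r(\rho n_q)$. Let $P_{q+1}$ consist of its top $M_{q+1}$ arms together with $E_q$. Let $W_{q+1}$ consist of the arms in positions $M_{q+1}+1,\dots,\rho M_{q+1}$.
>
> Run DR$(P_s\cup W_s,4\rho^2,2\rho)$ until the cut-off, and output its arm. If the cut-off comes before this call, output any arm.

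Under deterministic consumption, one reading per phase suffices. The agent knows the earlier spending $\sum_{q'<q}n_{q'}p_{\ell,q'}$ and subtracts it. The set $W_q$ is a waiting list, and $E_q$ holds the arms readmitted from it.

## 5 Performance Guarantees

Let $\Phi(x)=\min_\ell C_\ell/F_\ell(x)$. The analysis rests on two inequalities. By the definition of $F_\ell$, any pull counts $N_k$ satisfy
$$\max_kN_k\le a\ \text{ and }\ \sum_kN_k\le ax\quad\Longrightarrow\quad\sum_kN_kf_{\ell,k}\le aF_\ell(x)\le\frac{aC_\ell}{\Phi(x)}.\tag{1}$$
Also, $F_\ell$ is concave and nondecreasing with $F_\ell(0)=0$. Hence $\Delta_j^2\ge F_\ell(j)/H_\ell\ge\min\{1,j/x\}F_\ell(x)/H_\ell$, which gives
$$\Phi(x)\,\Delta_j^2\ge\gamma\min\{1,j/x\}\qquad(2\le j\le K,\ x>0).\tag{2}$$

**Theorem 1.** *On every BAIwRC instance with $\min_\ell C_\ell\ge2s$, Algorithm 1 satisfies*
$$\Pr(\psi\ne1)\le s(L+3K)\exp\Big(-\frac{\gamma(Q)}{96\,s\,K^{1/(2s)}}\Big).$$

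For $s=\lceil\log_2K\rceil$, this recovers the exponent of SH-RR up to a constant. With a single elimination round in each ration, the same analysis gives only the overhead $O(sK^{1/s})$.

*Sketch of proof.* The two rounds of an epoch involve very different numbers of arms. Still, (1) bounds their joint cost by the single unknown $aF_\ell(3u/\rho)$. So the alarm rings only after $a$ reaches the order of $\Phi(3u/\rho)/s$. By (2), this makes both rounds accurate at exponent $\Omega(\gamma/(s\rho))$. The full proof is in Appendix B.1.

**Theorem 2.** *Let $s\ge2$ and $\rho=\lceil K^{1/(2s-1)}\rceil$. On every deterministic-consumption instance with $\min_\ell C_\ell\ge2s$, Algorithm 2 satisfies*
$$\Pr(\psi\ne1)\le(L+2sK^{2\rho})\exp\Big(-\frac{\gamma(Q)}{192\,s\,\rho}\Big).$$

The prefactor is larger than in Theorem 1. The bound becomes informative when $\gamma$ is of order $s\rho^2\log(KLs)$.

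*Sketch of proof.* The split into $P_q$ and $W_q$ uses too few samples to place any one arm reliably. If arm 1 is put on the waiting list and is not readmitted, then $\rho$ other waiting arms beat it. Most likely these arms are all nearly optimal, so the previous phase misplaced $\rho$ good arms at once. This multiplies the exponent by $\rho$, which is exactly the missing factor. The full proof is in Appendix B.2.

## 6 Lower Bounds on the Failure Probability

### 6.1 Lower Bound for Deterministic Consumption

Put $\nu=2s$ for alarms, and $\nu=2s-1$ for readings with $s\ge2$. Write $\kappa_s(K)$ for the corresponding optimal overhead.

**Theorem 3.** *Let $\rho\ge2$ be real and $h\ge1$ an integer, with $K\ge5\rho^{\nu+2h-2}$. Then $\kappa_s(K)\ge h\rho/48$.*

The proof uses only Gaussian rewards and one resource.

*Sketch of proof.* Split the arms into blocks whose sizes grow by the factor $\rho^2$ and whose costs per arm shrink by the factor $\rho$. Each signal imposes one linear equation on the block costs. With $h$ more blocks than equations, there are $h$ blocks, each of which could be $\rho$ times cheaper without changing any signal. One of them received at most a $1/h$ share of the budget, and we hide the best arm there.

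The first *reading* is weaker than the other signals. It is taken with no knowledge of the scale of the costs. On sufficiently cheap instances, it therefore comes before the agent has any reliable ranking. We then cancel it with an extra block that is larger only by a factor of order $\rho$. The full proof is in Appendix B.3.

**Corollary 4.** *In either model, for $s\le(\ln K)/6$,*
$$\frac1{360}\Big\lceil\frac{s^2}{\ln K}\Big\rceil K^{1/\nu}\ \le\ \kappa_s(K)\ \le\ 384\,s\,K^{1/\nu}.$$
*Consequently:*

1. *For fixed $s$, $\kappa^{\rm A}_s(K)=\Theta(K^{1/(2s)})$. For fixed $s\ge2$, $\kappa^{\rm R}_s(K)=\Theta(K^{1/(2s-1)})$.*
2. *Overhead $O(\log K)$ is attainable if and only if $s=\Omega(\log K)$.*
3. *Polylogarithmic overhead is attainable if and only if $s=\Omega(\log K/\log\log K)$.*

Thus the number of rations in SH-RR has the smallest possible order.

### 6.2 Lower Bound for Discounted Consumption

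The two sides of Corollary 4 differ by $O(\min\{s,(\ln K)/s\})$. For alarms, the gap disappears if the guarantee must also survive price reductions.

Say that consumption is *discounted* if pulling arm $k$ at time $t$ consumes $\theta_td_{\ell,k}$. Here $(\theta_t)$ is a fixed, unknown sequence in $[0,1]$ that eventually equals $1$. The term $\gamma$ is still computed from the nominal costs $d_{\ell,k}$. An overhead is now attainable only if it holds for every such sequence.

**Theorem 5.** *Under discounted consumption, for every $s\le(\ln K)/6$, the optimal overhead with alarms lies between $sK^{1/(2s)}/240$ and $96\,sK^{1/(2s)}$.*

*Sketch of proof.* Each phase spreads its pulls over some effective number of arms. We time its alarm so that it helps only with ranks near that number, on a logarithmic scale. The width it covers is concave in its share of the budget, so $s$ phases leave some rank poorly covered. The full proof is in Appendix B.5.

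## 7 Conclusion

Each additional signal about consumption is worth two elimination rounds. The exception is the first reading, which is worth one. Logarithmically many signals are needed to match SH-RR.

Three questions remain open. Without discounts, we have not removed the gap of at most $O(\sqrt{\log K})$ for intermediate $s$. Theorem 2 does not cover random consumption. Finally, our hard instances have cost ratios polynomial in $K$, and we have not determined the trade-off under a bounded ratio.

## A Auxiliary Results

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.

**Lemma 6.** *Let $G,G'$ be fixed sets of $h$ arms each, with $\min_Gr_k-\max_{G'}r_k\ge\Delta>0$. For every real $y$,*
$$\Pr\Big(\exists n\ge y:\ \sum_{G'}\hat r_k(n)\ge\sum_G\hat r_k(n)\Big)\le e^{-hy\Delta^2/4}.$$

*Proof.* Let $X_i$ be the sum of the $i$-th rewards over $G'$, minus the same sum over $G$. Then $\mathbb Ee^{\lambda X_i}\le e^{-\lambda h\Delta+h\lambda^2}$. So $\exp(\frac\Delta2\sum_{i\le n}X_i+nh\Delta^2/4)$ is a supermartingale. On the stated event it reaches $e^{hy\Delta^2/4}$. ∎

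Call $f_{\ell,k}$ the *charge* of a pull of arm $k$ in resource $\ell$.

**Lemma 7.** *Count consumption and charge in resource $\ell$ from a stopping time. The probability that consumption ever exceeds charge by $x>0$ is at most $e^{-2x/H_\ell}$.*

*Proof.* If $g_\ell=0$, the event is impossible. Otherwise drop the index $\ell$ and put $v=4b^2/\sigma^2$. Bennett's (1962) bound states that $\ln\mathbb Ee^{\lambda(D-d)}\le(\sigma^2/b^2)(e^{\lambda b}-1-\lambda b)$ for $\lambda\ge0$. At $\lambda=1/g$, the right side is at most $(4/v)((1+v)^{1/4}-1)\le1$. Hence $\mathbb Ee^{(D-d-g)/g}\le1$ for every arm, and Ville's inequality gives the bound $e^{-x/g}$. Finally, $H\ge F(2)\ge2g$. ∎

The next two lemmas concern one resource and unit-variance Gaussian rewards. Put $\delta_k=\frac12\sqrt{k/K}$. The *reference law* gives arm $k$ the mean $\frac12-\delta_k$. Events are sets of values of the reward sequences and of the agent's random seed.

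**Lemma 8.** *Let $2\le k\le K$ and $j\le k$. Let $\mathcal E$ be an event of reference probability at least $p$ that depends on arm $j$ only through its first $N$ rewards. Take any deterministic costs, with associated function $F$. Obtain $Q'$ from the reference law by raising the mean of arm $j$ to $\frac12+\delta_k$. Then $j$ is the best arm of $Q'$, and*
$$\gamma(Q')\ge\frac{C}{2KF(k)},\qquad \ln\frac1{\Pr_{Q'}(\mathcal E)}\le\frac{4NF(k)}C\,\gamma(Q')+2\ln\frac1p.$$

*Proof.* In $Q'$, the arm of rank $i\ge2$ has gap at least $\delta_{\max\{i,k\}}$. Since $F(x)$ is nondecreasing and $F(x)/x$ is nonincreasing, $\gamma(Q')\ge C\delta_k^2/F(k)$. This gives the first claim.

The mean of arm $j$ moves by at most $2\delta_k$. So the likelihood ratio of its first $N$ rewards has second moment at most $e^{4N\delta_k^2}$ under $Q'$. Cauchy–Schwarz gives $p^2\le\Pr_{Q'}(\mathcal E)\,e^{4N\delta_k^2}$. Now use $\delta_k^2\le F(k)\gamma(Q')/C$. ∎

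**Lemma 9.** *Fix an integer $n\ge2$, the reward sequences and the seed. Run a strategy under deterministic costs $d$, and let $N$ be the final vector of pull counts. To each of the at most $s$ signals, the cut-off included, one can assign a vector $v\in(\frac1{n-1}\mathbb Z)^K$ with $0\le v\le N$, so that the following holds. Every cost vector $d'\ge d/n$ with $v\cdot d'=v\cdot d$ for all these $v$ produces the same run. For a reading, $v$ is the vector of pull counts at that time.*

*Proof.* Let $I'$ be the consumption under $d'$ along the original sequence of pulls. It suffices to show that $I'$ gives the same readings and first exceeds each threshold at the same time. The two runs then agree by induction on time. For readings this is immediate.

Suppose a threshold $B$ is first exceeded at time $t$, by a pull of arm $k$. Write $B=I(t-1)+\alpha d_k$ with $\alpha\in[0,1)$. Put $i=\lfloor n\alpha\rfloor$ and $\beta=i/(n-1)\in[0,1]$. Let $v$ be the count vector at time $t-1$, with $\beta$ added in coordinate $k$. From $v\cdot d'=v\cdot d$ and $d'_k\ge d_k/n$,
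$$I'(t-1)=I(t-1)+\beta(d_k-d_k')\le I(t-1)+\tfrac ind_k\le B,$$
$$I'(t)=I(t-1)+\beta d_k+(1-\beta)d'_k\ge I(t-1)+\tfrac{i+1}nd_k>B.$$
Since $I'$ is increasing, it first exceeds $B$ at time $t$. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Lemma 10.** *Suppose DR$(S,u,\rho)$ starts at a stopping time, and is interrupted only after it has consumed more than $C_\ell/(2s)$ of some resource $\ell$. The probability that arm 1 is in $S$ but not in the output is at most $(L+3K)e^{-\gamma/(96s\rho)}$.*

*Proof.* Put $A=\Phi(3u/\rho)/(4s)$, $j_1=\lfloor u/\rho\rfloor+1$ and $j_2=\lfloor u/\rho^2\rfloor+1$. Whenever the respective index is at most $K$, (2) gives
$$\frac A{2\rho}\Delta_{j_1}^2\ge\frac\gamma{24s\rho},\qquad\frac A2\Delta_{j_2}^2\ge\frac\gamma{24s\rho}.\tag3$$
If $j_2>K$, no arm is discarded. If $j_2\le K$ and $A<1$, then (3) shows that the claimed bound exceeds $1$. So assume $j_2\le K$ and $A\ge1$.

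Up to the end of epoch $a$, the call pulls each arm at most $a$ times. Step 1 makes at most $ua/\rho$ pulls over all these epochs, and step 2 at most $2au/\rho$. By (1), the epochs with $a\le A$ have total charge at most $C_\ell/(4s)$ in every resource. An interruption during these epochs therefore requires consumption to exceed charge by $C_\ell/(4s)$ for some $\ell$. By Lemma 7, this has probability at most $Le^{-\gamma/(2s)}$.

Otherwise, the last completed epoch has $a>A/2$. If its step 1 discards arm 1, then $j_1-1$ other arms tie or beat arm 1 at a sample size $n\ge A/(2\rho)-1$. One of them has index at least $j_1$. Likewise, if its step 2 discards arm 1, an arm of index at least $j_2$ ties or beats it at some $n\ge A/2$.

By Lemma 6 with $h=1$, (3) and a union bound over arms, these two events have total probability at most $(e^{1/4}+1)Ke^{-\gamma/(96s\rho)}$. ∎

In Algorithm 1, phase $q$ starts with $I_\ell\le(q-1)C_\ell/s$ for every $\ell$, because a pull consumes at most one unit. It ends when $I_\ell>qC_\ell/s-1$ for some $\ell$. The phase has then used more than $C_\ell/s-1\ge C_\ell/(2s)$ of that resource. Summing Lemma 10 over the $s$ phases proves Theorem 1. ∎

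### B.2 Proof of Theorem 2

We may assume $\gamma\ge s\rho$, since the bound exceeds $1$ otherwise. Put $y_q=\Phi(3M_q)/(s\rho)$. As $F_\ell(x)\le F_\ell(K)\le H_\ell$, we have $\Phi\ge\gamma$, so $y_q\ge1$.

A bundle of phase $q$ pulls each arm at most $\rho$ times. It contains at most $\rho(M_q+\rho)+\rho M_q\le3\rho M_q$ pulls. By (1), $p_{\ell,q}\le C_\ell/(sy_q)$. Hence $n_q\ge\lfloor y_q\rfloor\ge y_q/2$, and the phase consumes at most $C_\ell/s$ of every resource.

The cut-off therefore occurs in the final call, after that call has consumed more than $C_\ell/(2s)$ of some resource. Also $|P_s\cup W_s|\le\rho^2+\rho$. By Lemma 10, the final call loses arm 1 with probability at most $(L+3K)\varepsilon$, where $\varepsilon=e^{-\gamma/(192s\rho)}$.

Now fix $q\le s-1$. Suppose arm 1 lies in $P_q\cup W_q$ but not in $P_{q+1}\cup W_{q+1}$.

**Case 1: arm 1 is in $P_q$.** It is ranked below position $\rho M_{q+1}=M_q/\rho$. So an arm of index at least $j=M_q/\rho+1$ ties or beats it at sample size $\rho n_q\ge\rho y_q/2$. By (2), $\rho y_q\Delta_j^2\ge\gamma/(3s\rho)$. Lemma 6 bounds the probability by $Ke^{-\gamma/(24s\rho)}\le K\varepsilon$.

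**Case 2: arm 1 is in $W_q$.** Then $q\ge2$, $M_q<K$, and $E_q$ consists of $\rho$ other arms. Put $j=\lfloor M_q/2\rfloor+1$ and $\Delta=\Delta_j$. By (2) and $M_{q-1}=\rho^2M_q$,
$$y_q\Delta^2\ge\frac\gamma{6s\rho},\qquad\rho^2y_{q-1}\Delta^2\ge\frac\gamma{6s\rho}.$$

Suppose first that some arm of $E_q$ has gap at least $\Delta/2$. It ties or beats arm 1 at sample size $n_q\ge y_q/2$. By Lemma 6, this has probability at most $Ke^{-y_q\Delta^2/32}\le K\varepsilon$.

Otherwise, every arm of $E_q$ has mean above $r_1-\Delta/2$. In phase $q-1$, all of them were ranked below the top $M_q$ arms of $P_{q-1}$. At least $M_q/2\ge\rho^3/2\ge\rho$ of those top arms have index at least $j$, and so have mean at most $r_1-\Delta$.

Thus there are two sets of $\rho$ arms, with means separated by $\Delta/2$, whose empirical sums are tied or reversed at sample size $\rho n_{q-1}\ge\rho y_{q-1}/2$. There are at most $K^{2\rho}$ pairs of such sets. Lemma 6 with $h=\rho$ bounds the probability by
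$$K^{2\rho}e^{-\rho^2y_{q-1}\Delta^2/32}\le K^{2\rho}\varepsilon.$$

The total is at most $\big((s-1)(2K+K^{2\rho})+L+3K\big)\varepsilon\le(L+2sK^{2\rho})\varepsilon$. ∎

### B.3 Proof of Theorem 3

We use one resource, since for $L>1$ we can take identical copies of it. Suppose a strategy attains overhead $\kappa$ with the number $\gamma_0$. Fix $C\ge\max\{\gamma_0,2\}$. The costs will have a scale $c\le1/2$ that tends to $0$, with everything else fixed.

**Step 1: the first reading.** For alarms, let $m=s+h$, let $w=0\in\mathbb R^K$, and let $\mathcal E_0$ be the sure event.

For readings, let $m=s+h-1$, and imagine a run that is never cut off. For a count vector $w$, consider the event that the first reading is taken at counts $w$. It depends on the seed and on finitely many Gaussian rewards. So whether it has positive probability does not depend on the means.

If it has positive probability for some $w$, fix this $w$ and call the event $\mathcal E_0$. Otherwise, put $w=0$ and let $\mathcal E_0$ be the almost sure event that no reading is taken. Name the arms so that $w_1\le\dots\le w_K$.

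In all cases, $\mathcal E_0$ has a reference probability $p_0>0$ that does not depend on $c$.

**Step 2: reference costs.** Let $k_i=\lfloor2\rho^{2i}\rfloor$ for $0\le i<m$, and let $k_{-1}=0$ and $k_m=K$. The hypothesis on $K$ gives $k_{m-1}<K$. Define the blocks $G_i=\{k_{i-1}+1,\dots,k_i\}$, and give each arm of $G_i$ the cost $d_k=c\rho^{-i}$. We have $|G_0|=2$, and $|G_i|\ge\frac32\rho^{2i}-1$ for $1\le i<m$. As $\rho\ge2$,
$$|G_i|-1\ge\rho^{2i}\qquad(0\le i<m).\tag4$$

Put $\omega_i=\sum_{k\in G_i}w_kd_k$. We claim that
$$\sum_{i<m}\omega_i\le\omega_m.\tag5$$
For alarms, both sides vanish. For readings, $K\ge5\rho^{2m-1}$. The blocks $G_0,\dots,G_{m-1}$ have total cost at most $\sum_{i<m}2c\rho^i\le4c\rho^{m-1}$. The block $G_m$ has total cost at least $c\rho^{-m}(5\rho^{2m-1}-2\rho^{2m-2})\ge4c\rho^{m-1}$. Since $w$ is nondecreasing, (5) follows.

**Step 3: a likely record.** Run the strategy under the reference law and the costs $d$. Its *record* consists of the final counts $N$, the output $\psi$, and the vectors of Lemma 9 with $n=\lceil\rho\rceil$.

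The run has at most $C\rho^m/c$ pulls, so the number of possible records is polynomial in $1/c$. Fix a record that is most likely on $\mathcal E_0$. Let $\mathcal E$ be the event that the run has this record, and let $p$ be its reference probability. Then $\ln(1/p)=O(\ln(1/c))$.

For readings, take $c$ so small that $c\sum_kw_k\le C-1$. The first reading of the record, if there is one, then has the vector $w$. In both models, the record therefore has at most $m-h$ vectors besides $w$.

**Step 4: costs that give the same run.** Extend each $z=(z_0,\dots,z_{m-1})\in\mathbb R^m$ by
$$z_m=-\sum_{i<m}\omega_iz_i/\omega_m,$$
or by $z_m=0$ if $\omega_m=0$. By (5), $|z_m|\le\max_{i<m}|z_i|$. Define
$$d^z_k=\big(1+(1-1/n)z_i\big)d_k\qquad(k\in G_i).$$
Then $w\cdot d^z=w\cdot d$. Each other vector $v$ of the record gives a homogeneous linear equation $v\cdot d^z=v\cdot d$ in $z$. The solutions form a subspace of $\mathbb R^m$ of dimension at least $h$.

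Let $Z$ be an $m\times h$ matrix whose columns are independent solutions. Choose a set $J$ of $h$ rows that maximizes $|\det Z_J|$. By Cramer's rule, all entries of $ZZ_J^{-1}$ lie in $[-1,1]$, and its rows in $J$ form the identity. So for each $i\in J$ there is a solution with $z_i=-1$ and $\|z\|_\infty\le1$.

In the recorded run, some block $G_i$ with $i\in J$ consumes at most $C/h$. Fix this $i$ and its solution $z$, and put $d'=d^z$. Then $d/n\le d'\le2d\le1$. By Lemma 9, the run under $d'$ equals the run under $d$ everywhere on $\mathcal E$.

**Step 5: hiding the best arm.** Block $G_i$ is pulled at most $C\rho^i/(ch)$ times. By (4), some arm $j\in G_i\setminus\{\psi\}$ has $N_j\le C/(ch\rho^i)$. The event $\mathcal E$ depends on arm $j$ only through its first $N_j$ rewards.

Under $d'$, every arm of $G_i,\dots,G_m$ costs at most $2c\rho^{-i-1}$. So the function $F'$ of $d'$ satisfies
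$$F'(k_i)\le\sum_{i'<i}2\rho^{2i'}\cdot2c\rho^{-i'}+2\rho^{2i}\cdot2c\rho^{-i-1}\le12c\rho^{i-1}.$$
Apply Lemma 8 with $k=k_i$ and the costs $d'$. On the resulting instance $Q'$, the strategy fails whenever $\mathcal E$ occurs. Moreover, $\gamma(Q')=\Omega(1/c)$ and
$$\ln\frac1{\Pr_{Q'}(\text{fail BAI})}\le\frac{48}{h\rho}\gamma(Q')+O(\ln(1/c)).$$
For small $c$, the left side is at least $\gamma(Q')/\kappa$. Dividing by $\gamma(Q')$ and letting $c\to0$ gives $\kappa\ge h\rho/48$. ∎

### B.4 Proof of Corollary 4

The upper bound follows from Theorems 1 and 2, and it holds for every $s$.

For the lower bound, take $h=\lceil s^2/\ln K\rceil$ and $\rho=(K/5)^{1/(\nu+2h-2)}$. Since $\nu\ge\max\{2,3s/2\}$,
$$\ln\rho\ge\frac{\ln K}\nu-\frac{2(h-1)\ln K}{\nu^2}-\frac{\ln5}\nu\ge\frac{\ln K}\nu-2\ge1.$$
So Theorem 3 applies, and $48e^2<360$.

Items 1 and 3 follow from the two bounds, since $\kappa_s$ is nonincreasing in $s$. So does sufficiency in item 2. For necessity in item 2, put $x=(\ln K)/s$. When $x\ge6$, the lower bound gives $\kappa_s(K)/\ln K\ge e^{x/2}/(360x^2)$. This stays bounded only if $x$ does. ∎

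### B.5 Proof of Theorem 5

Discounted consumption never exceeds the charge. So the proof of Theorem 1 applies unchanged and gives the upper bound.

For the lower bound, again use one resource, and fix a strategy attaining $\kappa$ and a budget $C\ge\max\{\gamma_0,2\}$. Let $T\to\infty$ and put $\eta=T^{-2}$. Implied constants may depend on $K,s,C$.

**Step 1: simulated alarms.** We run the strategy under the reference law with a fictitious meter, starting at $I_0=0$. Let $B_q$ be the threshold of phase $q$. If $B_q<I_{q-1}$, the phase ends at once, we put $I_q=I_{q-1}$, and we omit it from the sums below.

Otherwise, let $I_q$ be the least multiple of $\eta$ exceeding $B_q$, and put $\beta_q=(I_q-I_{q-1})/C$. Let the agent pull until $\alpha_q\lambda_q\ge\beta_qT^2$. Here $\lambda_q$ is the number of pulls in this phase, and $\alpha_q$ is the largest number given to one arm. Call these pulls the *main part* of the phase. Allow one extra pull, and ring the alarm. Cut the run off if $I_q>C-1$.

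We have $\sum_q\beta_q\le1$. Put $x_q=\lambda_q/\alpha_q\in[1,K]$. Since $(\sqrt{\alpha_q\lambda_q}-\sqrt{x_q})^2\le(\alpha_q-1)(\lambda_q-1)<\beta_qT^2$,
$$T\sqrt{\beta_q}\le\sqrt{\alpha_q\lambda_q}\le T\sqrt{\beta_q}+\sqrt K.\tag6$$

The record now consists of the values $I_q$, the count vectors of the main parts, the extra pulls, and $\psi$. The number of records is polynomial in $T$. Fix the most likely one, with event $\mathcal E$ and probability $p$. Then $\ln(1/p)=O(\ln T)$.

**Step 2: a poorly covered rank.** Define
$$\Sigma(x)=\sum_q\sqrt{\beta_q\min\{x/x_q,\ x_q/x\}},\qquad\varrho=e^{-1}(K/2)^{1/(2s)}-1.$$
Since $K^{1/(2s)}\ge e^3$, we have $\varrho\ge K^{1/(2s)}/5$.

From $[\ln2,\ln K]$, remove the interval of radius $\ln(1+s\varrho\beta_q)$ around each $\ln x_q$. By concavity, the removed length is at most $2s\ln(1+\varrho)=\ln(K/2)-2s$. So a set of length at least $2s$ remains. The integral of $\Sigma(e^\xi)$ over this set is at most
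$$\sum_q4\sqrt{\frac{\beta_q}{1+s\varrho\beta_q}}\le\frac{4s}{\sqrt{s\varrho}}.$$
Hence some $x\in[2,K]$ has $\Sigma(x)^2\le4/(s\varrho)$. Put $k=\lfloor x\rfloor$. As $x/k\le3/2$, we get $\Sigma(k)^2\le6/(s\varrho)$.

**Step 3: an instance that produces these alarms.** Start with the cost $\eta$ on every arm. For each phase with $x_q\ge k$, add $C\beta_q/\lambda_q$ to the cost of every arm. For each other phase, add $C\beta_q/\alpha_q$ to the cost of an arm pulled most often in its main part. All costs are $O(1/T)$, so they are at most $1$ for large $T$. By (6),
$$F(k)\le k\eta+\sum_qC\beta_q\min\{k/\lambda_q,\ 1/\alpha_q\}\le k\eta+\frac{C\sqrt k\,\Sigma(k)}T.$$

The main part of phase $q$ has nominal cost at least $C\beta_q=I_q-I_{q-1}$. Choose $\theta_t$ constant on it, so that it consumes $I_q-I_{q-1}-\eta$. Discount the extra pull so that it consumes $\eta$. Set $\theta_t=1$ after the run. These choices depend only on the record.

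Since $I_q-\eta\le B_q<I_q$, the real run equals the simulated run on $\mathcal E$.

**Step 4: hiding the best arm.** By (6), the arms $1,\dots,k$ receive at most
$$s+\sum_q\min\{k\alpha_q,\lambda_q\}\le T\sqrt k\,\Sigma(k)+O(1)$$
pulls. So some arm $j\le k$ with $j\ne\psi$ has $N_j\le2T\Sigma(k)/\sqrt k+O(1)$. Therefore
$$\frac{4N_jF(k)}C\le8\Sigma(k)^2+o(1)\le\frac{48}{s\varrho}+o(1).$$
Lemma 8 gives an instance $Q'$ with $\gamma(Q')=\Omega(T)$, on which the strategy fails whenever $\mathcal E$ occurs. It also gives
$$\frac{\gamma(Q')}\kappa\le\Big(\frac{48}{s\varrho}+o(1)\Big)\gamma(Q')+O(\ln T).$$
Letting $T\to\infty$ yields $\kappa\ge s\varrho/48\ge sK^{1/(2s)}/240$. ∎
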